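# Doubly Active Learning beyond the Best Worker: what Active Worker Selection is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

A doubly active learner chooses both the samples to be labeled and the workers who label them. Existing guarantees compare it with the best worker or the best voting committee. We ask how far these benchmarks are from the best use of the whole crowd when error rates may depend on the true label. For classes of Littlestone dimension $d$, we show that the best worker and the best committee can each need $\Theta(d)$ times the optimal budget, even at equal prices. The best team of $r$ workers loses a factor $\Theta(d^{1/r})$ in the worst case, and the best random assignment loses $\Theta(\log d)$. The upper bounds come from one team, selected without knowing the task, that simulates every adaptive learner. We also show that reselecting workers in logarithmically many stages recovers at most a polylogarithmic factor in the worst case.

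## Introduction

Liu and Wang introduced *doubly active learning*, in which samples and crowd workers are both selected adaptively. Their algorithm `DAL` splits a budget $T$ into $\Theta(\log T)$ treatments. In each treatment it settles on one worker, or on one committee that votes by majority. The difficulty they address is finding that worker without ground truth.

We ask whether the best worker is the right thing to find. In their model it is. Prices are equal and errors are symmetric flips, so any worker can be imitated by adding noise to the most accurate one. They suggest that the framework extends to other worker models. But the imitation fails as soon as prices differ or errors depend on the label, as in the standard model of (Dawid and Skene 1979).

The reason is that a worker then has two separate qualities: the price of the evidence she supplies, and the size of the pieces in which it comes. Small pieces can be added up, while large pieces cannot be divided without waste. A learner who needs a faint hint about each of many labels may therefore prefer a worker whose evidence is more expensive.

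We measure the resulting loss. The table gives the worst-case factor by which a restriction on worker selection increases the budget, over all crowds and all tasks on classes of Littlestone dimension at most $d$. Samples are selected actively in every row.

| Worker selection | Budget factor |
|---|---|
| Best worker, or best voting committee | $\Theta(d)$ |
| Best fixed team of $r$ workers | $\Theta(d^{1/r})$ |
| Best fixed distribution over equally priced workers | $\Theta(\log d)$ |
| $r$ workers or committees, reselected in each of $E\le\sqrt d$ treatments | $\Omega((d/E)^{1/r}/\log^4 d)$ and $O(d^{1/r})$ |

All constants are absolute. In particular, $\Theta(\log d)$ workers are necessary and sufficient to come within a constant factor of an arbitrary crowd. Since our subject is the benchmark itself, the workers' parameters are taken as known. The lower bounds then also apply to learners that must estimate them. Two technical lemmas are proved in the supplementary material.

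### Related works

**Active worker selection:** Besides Liu and Wang, (Karger *et al.* 2014) compare adaptive and non-adaptive assignment for transient workers with symmetric errors. The closest results on team size concern a single unknown bit. In the tradition of (Chernoff 1959), (Li *et al.* 2026) show that two priced binary sources are asymptotically optimal as the error probability vanishes, and that one is not enough. We fix the confidence and let the class grow. To our knowledge, no trade-off between team size and budget was known for general active learning.

**Proactive learning:** Choosing among priced imperfect oracles was proposed in (Donmez and Carbonell 2008). (Yang and Carbonell 2009) bound its cost by a reduction to noiseless active learning, and (Zhang and Chaudhuri 2015) combine a strong and a weak labeler. These works analyze particular algorithms, whereas our comparison is with every adaptive use of the crowd.

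**Noisy query complexity:** The advantage of faint hints was discovered in query complexity. (Gavinsky *et al.* 2019) use the task of outputting a string slightly correlated with the input. (Ben-David and Blais 2020) charge $\theta^2$ for a query of bias $\theta$, and turn that task into a function by using the string as an address. Our lower bounds borrow both ideas. In their model the faintest oracle can replace all the others, so no question of teams arises. We need a task on which every worker is inefficient, and a class small enough to give the exact exponent.

**Online learning:** Our simulation uses mistake bounds (Littlestone 1988), their error-tolerant versions (Cesa-Bianchi *et al.* 1996; Auer and Long 1999), randomly checked predictions (Helmbold and Panizza 1997), and random-walk tests as in (Feige *et al.* 1994).

## Problem formulation

There is a finite pool $X$, a known class $H\subseteq\{\pm1\}^X$ and an unknown target $h\in H$. A *task* specifies which outputs are acceptable for each target. Examples are identifying $h$, or returning a classifier with small 0/1 or cost-sensitive error.

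**Littlestone dimension** We assume $\mathrm{Ldim}(H)\le d$, where $d\ge2$, and use two facts from (Littlestone 1988).

- $\mathrm{Ldim}(H)$ is the optimal mistake bound for deterministic online prediction. It is at most $\log_2|H|$.
- For every nonempty class $V$ and point $x$ there is a label, the *standard prediction*, such that the members of $V$ disagreeing with it form a class that is empty or has smaller dimension.

For linear classifiers in $\mathbb R^n$ one can take $d=O(n\log|X|)$. Arbitrary noise in the true labels is covered by conditioning on them and taking $d=|X|$.

### The data request procedure

At each step the learner picks a point $x$ and a worker $i$ from a finite crowd. It pays $c_i>0$ and receives a binary answer whose law depends only on $i$ and $h(x)$. Answers are independent given $h$, including repeated answers from one worker. This is the "crowd within" assumption also used by Liu and Wang.

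A learner has *budget* $T$ if it never pays more than $T$. Let $T^*$ be the least budget with which an unrestricted learner fails with probability at most $1/5$ on every target. A restricted learner *solves* the task if it fails with probability at most $1/3$ on every target.

Under *random assignment*, the worker for each query is drawn independently from a fixed distribution, and her identity is shown to the learner.

### Worker error models

Let $F_\theta$ be the *coin* that shows the true label with probability $(1+\theta)/2$. We call $\theta^2$ the *weight* of a toss. For $\theta\le1/2$, the KL divergence between the laws of a toss under the two labels is at most $3\theta^2$.

Discard workers whose answers are independent of the label. One of worker $i$'s two answers, her *rare* answer, has probabilities $a_i>b_i$ under the two labels with $a_i+b_i\le1$. Define

$$m_i=a_i+b_i,\qquad \theta_i=\frac{a_i-b_i}{a_i+b_i},\qquad \lambda_i=\frac{c_i}{m_i\theta_i^2}.$$

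Her answer can be generated by the following rule.

**(G)** With probability $m_i$, toss $F_{\theta_i}$. Give the rare answer if the coin was tossed and shows the label that this answer favors. Otherwise give the other answer.

Thus $\lambda_i$ is her price per unit of weight, and $\theta_i$ is the size of her pieces of evidence. A flipping worker of accuracy $p_i$ has $m_i=1$ and $\theta_i=2p_i-1$.

Workers and coins are *weak* if $\theta\le1/2$ and *strong* otherwise. For a label $y$, let $\rho_i^y$ be the minimum over answers $v$ of $\Pr[v\mid -y]/\Pr[v\mid y]$. A pair $(a,b)$ denotes a random bit with these means under the two labels. To *produce* a bit is to generate it with exactly the right law under both labels. Production prices are expectations.

**Lemma 1.**

*(a) If $a\ge a'\ge b'\ge b$ and $a>b$, then $(a,b)$ produces $(a',b')$ with $(a'-b')/(a-b)$ expected calls.*

*(b) For $\theta_i/8\le\theta\le1/2$, worker $i$ produces $F_\theta$ from a fixed number of answers, at price $O(\lambda_i\theta^2)$.*

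*(c) If $i,u,v$ are strong, $\rho_u^+\le\rho_i^+$ and $\rho_v^-\le\rho_i^-$, then $u$ and $v$ together produce an answer of $i$ at price $O(c_i(\lambda_u+\lambda_v)/\lambda_i)$.*

## A meta-algorithm for replacing the crowd by a small team

Lemma 1 lets a few workers represent all those with a similar $\lambda_i$. The range of $\lambda_i$ is unbounded, however, so most workers will have no representative. We invent their answers from a predicted labeling, and occasionally audit the prediction.

### `Audit`: checking a predicted label

**Algorithm 1** (`Audit`$(x,y,\ell_0,\ell_1)$)

1. Start a walk at $0$ and toss $F_{1/2}$ at $x$ repeatedly.
2. Step up when the toss contradicts $y$, and down otherwise.
3. *Pass* on reaching $-\ell_0$. Raise an *alarm* on reaching $\ell_1$.

The gambler's ruin formula and Wald's identity give the following bounds.

- If $y=h(x)$, an alarm has probability at most $3^{-\ell_1}$, and the expected number of tosses is at most $2\ell_0$.
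- If $y\ne h(x)$, a pass has probability at most $3^{-\ell_0}$, and the expected number of tosses is at most $2\ell_1$.

Since alarms can be false, we need a predictor that tolerates them. The next lemma is standard.

**Lemma 2.** *One can maintain a labeling $g$, changed only upon an alarm claiming $g(x)\ne h(x)$ at some $x$, so that the number $A$ of alarms and the number $A_0$ of false alarms always satisfy $A\le5(d+A_0)$.*

*Proof.* Keep a list of pairs $(V,e)$ with mass $4^{\mathrm{Ldim}(V)-e}$, starting from $(H,0)$. Let $g$ be the mass-weighted majority of their standard predictions. Upon an alarm at $x$, replace every pair that voted for $g(x)$ by $(\{f\in V:f(x)\ne g(x)\},e)$ and $(V,e+1)$, dropping empty classes. The total mass is multiplied by at most $3/4$. Some pair always has $h\in V$ and $e\le A_0$, so $4^{-A_0}\le4^d(3/4)^A$. □

### `Stand_In`: answering for absent workers

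Consider a procedure that adaptively requests coin tosses at points of $X$. Suppose that, however the requests are answered, the expected total weight of weak requests is at most $W$ and the expected number of strong requests is at most $Q$. Put $K=20000$.

**Algorithm 2** (`Stand_In`)

*On a weak request $(x,\theta)$:*

1. Open $s=\lceil Kd\theta^2\rceil$ consecutive slots.
2. In each slot, note the current value $g(x)$. With probability $Kd\theta^2/s$, run `Audit`$(x,g(x),1,\lceil\log_3(2+KW)\rceil)$ and report any alarm to the predictor of Lemma 2.
3. Pick a noted value uniformly, and simulate $F_\theta$ as if it were the label.

*On a strong request $(x,\theta)$:*

1. Let $y$ be the standard prediction of a separate class $V$, initially $H$.
2. Run `Audit`$(x,y,\lceil\log_3(Kd)\rceil,\lceil\log_3(K(Q+d))\rceil)$.
3. Upon an alarm, negate $y$ and delete from $V$ the members disagreeing with the new $y$. Halt if $V$ is empty.
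4. Simulate $F_\theta$ as if $y$ were the label.

**Lemma 3.** *For every $h\in H$, `Stand_In` makes $O(dW+Q\log d)$ expected tosses of $F_{1/2}$. It changes the law of the procedure's output by at most $1/20$ in total variation.*

*Proof.* Call an audit *needed* if the prediction it checks is wrong. A needed audit raises an alarm with probability at least $2/3$.

Weak requests cause at most $KdW$ audits in expectation, and hence at most $d$ false alarms in expectation. By Lemma 2, the expected number of alarms is at most $10d$. The expected number of needed audits is therefore at most $15d$, and the expected number of tosses is at most

$$2KdW+2\lceil\log_3(2+KW)\rceil\min(KdW,15d)=O(dW).$$

Given the past, the expected number of needed audits during one weak request equals $Kd\theta^2$ times the probability that it is answered from a wrong label. So the expected weight of all such requests is at most $15/K$.

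Strong requests cause at most $d+1$ alarms, since each alarm lowers the dimension of $V$ or empties it. They thus cause at most $3d$ needed audits in expectation. Their expected number of tosses is

$$O\big(Q\log d+\min(Q,3d)\log(Q+d)\big)=O(Q\log d).$$

The probability that any of these audits gives a wrong verdict is at most $1/K+3/K$.

Answering all strong requests from the true labels therefore changes the process by at most $4/K$ in total variation. The bound $15/K$ still holds for this modified process. Now also answer weak requests from the true labels, while continuing to run the audits. By the chain rule, the KL divergence between the last two processes is at most $45/K$. Pinsker's inequality bounds the total change by $4/K+\sqrt{45/(2K)}<1/20$. □

### A meta algorithm

Rescale prices so that $\min_i\lambda_i=1$.

**Algorithm 3** (`Team`), with parameters $r_0\ge1$, $q\ge0$ and $D=d^{1/r_0}$

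1. Hire a worker with $\lambda_i=1$ as the auditor.
2. For $t=1,\dots,r_0-1$, consider the weak workers with $\lambda_i\in[D^{t-1},D^t)$. Hire one with the least $\theta_i$ to represent them.
3. For $t=1,\dots,q$, consider the strong workers with $\lambda_i\in[2^{t-1},2^t)$. Hire one with the least $\rho_i^+$ and one with the least $\rho_i^-$ to represent them.
4. Run the given learner. Produce answers of represented workers through (G) and Lemma 1. Generate all other answers through (G) and `Stand_In`, with the auditor producing $F_{1/2}$.

**Theorem 1.** *For every crowd, $d\ge2$ and $r\ge1$, there is a team of at most $r$ workers with the following property. For every class of Littlestone dimension at most $d$, every learner with budget $T$ can be simulated by the team with budget $O(d^{1/r}T)$, to within total variation $1/10$ on every target.*

*Hence the team solves every task with budget $O(d^{1/r}T^*)$. If prices are equal, one random assignment solves every task with budget $O(T^*\log d)$.*

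*Proof.* Algorithm 3 hires at most $r_0+2q$ workers. A query to a weak worker $i$ with representative $u$ costs $O(m_i\lambda_u\theta_i^2)=O(Dc_i)$. A query to a represented strong worker costs $O(c_i)$.

Any other query generates a request of expected weight $c_i/\lambda_i$, and a strong request has weight above $1/4$. So Lemma 3 applies with $W=T/D^{r_0-1}$ and $Q=4T/2^q$. The expected total price is

$$O\big(T(d^{1/r_0}+2^{-q}\log d)\big).$$

Aborting at 20 times this bound adds at most $1/20$ to the total variation.

If $d^{1/r}\ge\log_2d$, or if $d$ is below a suitable constant, take $(r_0,q)=(r,0)$. Otherwise $r>\log_2d/\log_2\log_2d$, and we take $q=\lceil\log_2\log_2d\rceil$ and $r_0=r-2q\ge r/2$. Then

$$(1/r_0-1/r)\ln d\le 4q\ln d/r^2=O(1).$$

In both cases the budget is $O(d^{1/r}T)$.

For random assignment, draw uniformly from the team for $r=\lceil\log_2d\rceil$, and repeat each query until the desired worker appears. This multiplies the expected price by at most $r$. Aborting at 30 times the resulting bound leaves a failure probability of at most $1/5+1/10+1/30=1/3$. □

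## Best worker and best team

**Goal:** We show that Theorem 1 is tight, even if prices are equal and the team is chosen with knowledge of the task.

### A hard crowd

Let $J$ be a large integer and $k=2^J$. For $j=0,\dots,J-1$ set

$$\theta_j=k^{-j-1},\qquad\lambda_j=2^j,\qquad m_j=\frac{\lambda_{J-1}\theta_{J-1}^2}{\lambda_j\theta_j^2}\le1.$$

On label $y$, worker $j$ answers $+1$ with probability $m_j(1+y\theta_j)/2$. All workers have the same price $\lambda_{J-1}\theta_{J-1}^2$.

By (G), we may replace worker $j$ by the coin $F_{\theta_j}$ at price $2^j\theta_j^2$ without changing expected payments. We prove our lower bounds for the expected payments of learners that toss these coins. The bounds therefore also hold for flipping workers with unequal prices.

If a run pays $T_i$ for coin $i$, define its *load of type $j$* as

$$\Lambda_j=\sum_i2^{-((i-j)\bmod J)}\,T_i.$$

Any $r$ workers leave a gap of length at least $J/r$ on the cycle $\mathbb Z_J$. Let $j$ be the position just after the worker that opens this gap. Every run using only these $r$ workers satisfies

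$$\Lambda_j\le2k^{-1/r}\sum_iT_i.\tag{1}$$

We now build, for each $j$, a problem that forces a large load of type $j$. Fix an integer $I$ with $1000\le I\le400J$ and put $T_0=Ik^3$. *Block $j$* has $n$ points, where

$$p=2^j/k^3,\qquad\theta=\theta_j,\qquad n=I/(p\theta^2).$$

Its labels are encoded by $z\in\{0,1\}^n$, with ones marking positive points. A labeling $s\in\{\pm1\}^n$ is *good* for $z$ if

$$\sum_xs_x(z_x-p)\ge np\theta/2.$$

This means that $s$ beats random guessing by a set margin, when false negatives cost $1-p$ and false positives cost $p$.

**Lemma 4.** *There is an absolute constant $\gamma\in(0,1)$ such that the following holds for all large $J$ and every $j$. There are labelings $z^u$ of block $j$, indexed by names $u\in\{\pm1\}^{B}$ with $B=3kIJ$, that have three properties.*

*(i) Any $2kI$ points are simultaneously positive for at most $2^{2kI}$ names.*

*(ii) Tossing $F_{\theta_j}$ once at every point costs $T_0$. For every $u$, the result is good with probability at least $1-e^{-I/28}$.*

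*(iii) Let $u$ be uniform, and let a learner toss coins on the block with $\Lambda_j\le\gamma T_0$ in every run. There is an event $G$ with $\Pr[G]\ge0.97$ such that, for every rule by which the learner then outputs a labeling $s$ or a name $\hat u$,*

$$\Pr[G,\ s\text{ is good for }z^u]\le2e^{-I/80},\qquad\Pr[G,\ \hat u=u]\le k^{-2kI}.$$

### Sample complexity results

**Theorem 2.** *For all large $d$, there are a crowd of $O(\log d)$ equally priced workers and a task on a class of Littlestone dimension at most $d$ with the following property. For every $r$, every team of $r$ workers needs budget $\Omega(d^{1/r}T^*)$. Every random assignment needs budget $\Omega(T^*\log d)$.*

*Proof.* Take $I=1000$ and the largest $J$ with $4kI+1\le d$. The pool consists of the $J$ blocks and $J$ marker points. Target $(j,u)$ is positive exactly on marker $j$ and on the ones of $z^u$ in block $j$. The task is to output a labeling that is good on block $j$.

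To bound the dimension, consider the online rule that predicts $-1$ on points not yet seen to be positive. Its first mistake reveals $j$, and hence all labels outside block $j$. After $2kI$ further mistakes, at most $2^{2kI}$ names remain, by (i). Halving then makes at most $2kI$ more mistakes. So the dimension is at most $d$.

An unrestricted learner reads the markers by majority votes at price $O(J\log J)$, and then applies (ii) using Lemma 1(b). Thus $T^*=O(T_0)$.

Now fix $j$ and draw $u$ uniformly. We claim that every learner that solves the task has

$$\mathbb E\Lambda_j\ge\gamma T_0/2.\tag{2}$$

Otherwise, stopping it just before its load exceeds $\gamma T_0$ leaves a success probability of at least $2/3-1/2$. Tosses outside block $j$ can be simulated without knowing $u$. So (iii) bounds this probability by $0.03+2e^{-12.5}$, a contradiction.

For a team, (1) and (2) give a budget of at least $\gamma k^{1/r}T_0/4$.

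For an assignment distribution $\nu$ and budget $T$, we have $\mathbb ET_i\le\nu_iT$ on every target. The average over $j$ of $\sum_i2^{-((i-j)\bmod J)}\nu_i$ is at most $2/J$. Hence (2) gives $T\ge\gamma JT_0/4$. □

## Best combination of workers, treatment by treatment

`DAL` has two further resources: it can combine workers by voting, and it can select anew in each treatment. We show that neither removes the loss.

### Voting committees

A *committee* is a fixed multiset of workers who all label the same point, together with a rule, such as majority, that turns their answers into one bit. Its price is the sum of their prices.

**Lemma 5.** *In the hard crowd, the verdict of a committee of price $c$ can be produced at price $O(c)$ from just one of the coins $F_{\theta_i}$.*

*Proof.* View the committee as a worker with parameters $a,b,m,\theta$. By (G), it suffices to produce $F_\theta$ at price $O(c/m)$.

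Suppose $\theta\le1/2$. By Lemma 1(b), a fixed number of verdicts produces $F_\theta$ at price $O(c/m)$. Let $N_i$ be the expected number of tosses of coin $i$ behind these verdicts. The laws of $F_\theta$ under the two labels are at total variation distance $\theta$. Subadditivity, Pinsker's inequality and Jensen's inequality give

$$\theta\le\sum_{\theta_i\ge\theta}N_i\theta_i+\Big(\tfrac32\sum_{\theta_i<\theta}N_i\theta_i^2\Big)^{1/2}.$$

With $\kappa_i=\max(\theta/\theta_i,\theta^2/\theta_i^2)$, this implies $\sum_iN_i/\kappa_i\ge1/6$. So some $i$ has

$$\kappa_i\lambda_i\theta_i^2\le6\sum_lN_l\lambda_l\theta_l^2=O(c/m).$$

By Lemma 1(a) and (b), $O(\kappa_i)$ tosses of that coin produce $F_\theta$.

Suppose $\theta>1/2$, so that $a>3b$. The tosses behind one verdict have expected weight at most $c$. By data processing,

$$3c\ge\mathrm{KL}(a\,\|\,b)\ge a\ln(a/b)-(a-b)\ge\tfrac13a\ln(a/b).$$

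Coin $0$ produces $F_\theta$ by a majority vote and Lemma 1(a), at price $O(\ln(a/b))=O(c/m)$. □

Consequently the team bound of Theorem 2 also holds for teams of $r$ committees.

### Sample complexity results

A learner has *$E$ treatments of width $r$* if its queries form at most $E$ consecutive stages, each using at most $r$ workers or committees named at its start. These choices, and the lengths of the stages, may be adaptive.

**Theorem 3.** *For all large $d$ and $1\le E\le\sqrt d$, there are an equally priced crowd and a class of at most $2^d$ classifiers with the following property. For the task of identifying the target, $T^*$ is polynomial in $d$, and every learner with $E$ treatments of width $r$ needs budget*

$$\Omega\Big(\frac{(d/E)^{1/r}}{\log^4d}\,T^*\Big).$$

With the $\Theta(\log T)$ treatments of width one used by `DAL`, the worst-case loss is therefore $d$ up to logarithmic factors.

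*Proof.* **The class.** Take $I=400J$ and $R=10EJ$. A target is a sequence of names $(u_1,\dots,u_R)$, and *link* $t$ has type $j=t\bmod J$. For each $t\le R$ and each sequence of $t-1$ names, the pool has a *cell* indexed by that sequence. The cell contains a copy of block $j$, and an *address point* $(s,e)$ for each labeling $s$ of that block and each $e\le B$.

In cell $(u_1,\dots,u_{t-1})$, the block is labeled by $z^{u_t}$. Address $(s,e)$ in that cell carries bit $e$ of $u_t$ if $s$ is good. All other labels in the pool are $-1$. Good labelings exist by (ii), so distinct sequences give distinct classifiers.

We have $\log_2|H|=RB=12000EkJ^3$. Take the largest $J$ for which this is at most $d$. Then $k=\Omega(d/(E\log^3d))$, and $E\le k^2$ for large $d$.

An unrestricted learner follows the links in order. At each it obtains a good $s$ by (ii), and reads the next name by majority votes at price $O(B\log(RB))=O(T_0)$. Since $Re^{-I/28}\to0$, we get $T^*=O(EJT_0)$.

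**One link.** Draw the target uniformly. The learner *passes* link $t$ when it first announces a toss in a cell, or an output, whose index begins with $u_1,\dots,u_t$. Link $0$ is passed at the start. *Phase $t$* consists of the tosses performed after passing link $t-1$ and before passing link $t$.

Condition on $u_1,\dots,u_{t-1}$ and on the history until link $t-1$ is passed. Then $u_t$ is still uniform. We claim that

$$\Pr[\text{link }t\text{ is passed and phase }t\text{ has }\Lambda_j\le\gamma T_0]\le0.1.\tag{3}$$

Consider two continuations. In both, all cells of later links are labeled $-1$, and the run stops just before the load of the continuation exceeds $\gamma T_0$. The first keeps the true address labels of the current cell, so it agrees with the real run until link $t$ is passed or the run stops. The second sets these labels to $-1$, so (iii) applies to it.

In either continuation the total weight is at most $k\gamma T_0\le Ik^4$. Hence there are at most $k^{2J+5}+1$ announcements. By (iii), the second continuation passes link $t$ on $G$ with probability at most $(k^{2J+5}+1)k^{-2kI}\le0.01$.

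Let $\omega$ be the weight spent on addresses of the current cell with good $s$. In the second continuation, select one of the address tosses with probability equal to its weight divided by $Ik^4$, and output its $s$. Then (iii) gives, for large $J$,

$$\mathbb E[\omega\mathbb 1_G]\le2Ik^4e^{-5J}\le10^{-6}.$$

Stop both continuations also just before $\omega$ exceeds $10^{-4}$. The second one passes the link or is stopped in this way with probability at most $0.03+0.01+0.01$. Given $u_t$, the two stopped runs have KL divergence at most $3\cdot10^{-4}$. Their total variation distance is thus below $0.02$, which proves (3).

**Counting.** By Lemma 5, we may replace committees by coins at a constant factor in expected price. Let $T$ be the expected price of the resulting learner.

Group the links into $10E$ rounds of $J$ consecutive links. At the start of a round, take the type $j$ given by (1) for the team then in use. Call the round *cheap* if its link of type $j$ is passed with load at most $\gamma T_0$. By (3), this has probability at most $0.1$.

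A learner that solves the task completes every round with probability at least $2/3$. By (1), a completed round that is not cheap either contains the start of a new treatment or costs at least $\gamma k^{1/r}T_0/2$. Taking expectations,

$$10E\Big(\frac23-0.1\Big)\le E+\frac{2T}{\gamma k^{1/r}T_0}.$$

So $T=\Omega(Ek^{1/r}T_0)=\Omega(k^{1/r}T^*/J)$, which is the stated bound. □

## Conclusion

Once errors depend on the label or prices differ, the best worker can be a poor benchmark for doubly active learning. A team of $O(\log d)$ workers, read off from their prices and confusion matrices, is always within a constant factor of the whole crowd.

Our hard instances are constructed classes, and their workers have parameters as small as $d^{-O(\log d)}$. We do not claim a polynomial loss for linear classifiers under log-concave marginals. The exact dependence on the number of treatments remains open, as does the cost of selecting the team without ground truth.

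## Supplementary material

### Proof for Lemma 1

*Proof.* **(a)** Let $t=(a'-b')/(a-b)$. Return a draw of $(a,b)$ with probability $t$, return $1$ with probability $b'-tb$, and otherwise return $0$. The first two probabilities are nonnegative and sum to $a'+t(1-a)\le1$.

**(b)** Drop the index from $a_i,b_i,m_i$. Request $N=\lceil1/(2m)\rceil\le3/(2m)$ answers and record whether any is rare. Since $(N-1)a\le1/2$, the two means of this bit differ by

$$(1-b)^N-(1-a)^N\ge N(a-b)(1-a)^{N-1}\ge\theta_i/4.$$

Mix it equally with a label-independent bit, chosen to center the two means at $1/2$. By (a), this yields $F_{\theta_i/8}$ at price $O(c_i/m)=O(\lambda_i\theta_i^2)$.

The majority of an odd number $M$ of coins of bias $\beta$ has bias at least $\min(1/2,\Omega(\sqrt M\beta))$. This standard fact is also used in (Ben-David and Blais 2020). A majority of $O(\theta^2/\theta_i^2)$ copies, followed by (a), gives $F_\theta$.

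**(c)** At price $O(\lambda_u)$, worker $u$ yields an event with probability at least $1/8$ under label $+$ and at most $2\rho_u^+$ under label $-$. There are two cases.

- If her rare answer favors $+$, take the event in (b). Its probabilities are at least $Na_u/2\ge1/8$ and at most $Nb_u\le2b_u/a_u$.
- Otherwise, take the event that a single answer is not rare. Its probabilities are $1-b_u\ge1/2$ and $1-a_u\le\rho_u^+$, and its price is $c_u\le\lambda_u$.

Intersect this event with the event that a majority of sufficiently many tosses of $F_{1/2}$ shows $+$. A constant number of tosses makes the two probabilities at least $1/10$ and at most $\rho_u^+/100$. Build the mirror event from $v$, and repeat both trials until exactly one event occurs. This gives a verdict at price $O(\lambda_u+\lambda_v)$. Its false positive rate is at most $\rho_i^+/2$, and its false negative rate is at most $\rho_i^-/2$.

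By symmetry, assume that the rare answer of $i$ favors $+$. Then $\rho_i^+=b_i/a_i$ and $\rho_i^-=(1-a_i)/(1-b_i)$.

- If $a_i>1/2$, the error rates are at most $b_i$ and $1-a_i$, so (a) produces $(a_i,b_i)$.
- If $a_i\le1/2$, then (a) produces $(1/2,b_i/(2a_i))$. Use this bit with probability $2a_i$, and otherwise return $0$.

In both cases the expected number of verdicts is at most $2m_i\le8c_i/\lambda_i$. □

### Proof for Lemma 4

*Proof.* We first analyze independent labels, and then replace them by a short random list. Throughout, $\gamma$ is a small constant and $J$ is large. Put $W=n\theta^2=I/p$, so that $T_0=2^jW$.

Let $V_{\ge j}$ and $V_{<j}$ be the weights spent on coins $i\ge j$ and $i<j$. Then $\Lambda_j=2^j(V_{\ge j}+V_{<j}/k)$. The load constraint gives

$$V_{\ge j}\le\gamma W,\qquad V_{\ge j}+V_{<j}\le\gamma kW.$$

In particular, there are at most $k^{2J+5}$ tosses.

**Step 1: the posterior moves little.** Let $\mu$ make the $z_x$ independent with mean $p$. We help the learner by revealing $z_x$ as soon as its posterior mean leaves $(p/2,2p)$. Later tosses at $x$ can be simulated from the learner's random seed, which we now fix.

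Let $\sigma$ be the record of the remaining tosses and the revelations. The posterior given $\sigma$ is a product measure, with means $\pi_x$. Let $\bar\pi_x$ be the posterior mean frozen just before revelation, so that $\bar\pi_x=\pi_x$ at unrevealed points.

Each $\bar\pi_x$ evolves as a martingale. By Bayes' rule, a toss of coin $i$ at $x$ changes it by at most $4p\theta_i/(1-\theta_i)\le5p\theta_i$. Hence $\bar\pi_x\le3p$ and

$$\mathbb E\sum_x(\bar\pi_x-p)^2\le25p^2\gamma kW.\tag{4}$$

A revealed point has $|\bar\pi_x-p|\ge p/2$. So at most $100\gamma kW$ points are revealed in expectation.

Split $\pi_x-p$ into three contributions, and bound the expected sum over $x$ of their absolute values.

- Coins $i\ge j$ contribute at most $\sqrt{25np^2\gamma W}=5\sqrt\gamma\,np\theta$, by orthogonality of martingale increments and Cauchy–Schwarz.
- Coins $i<j$ have $\theta_i\ge k\theta$. They contribute at most $5p\gamma kW/(k\theta)=5\gamma np\theta$.
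- A revelation contributes at most $6p$ in conditional expectation. Since $k\theta\le1$, revelations contribute at most $600\gamma np\theta$ in total.

Call $\sigma$ *quiet* if $\sum_x|\pi_x-p|\le np\theta/4$. For small $\gamma$, this has probability at least $0.99$.

Given a quiet record, $\sum_x\pi_x\le2np$, and a good $s$ must satisfy $\sum_xs_x(z_x-\pi_x)\ge np\theta/4$. Bernstein's inequality gives, for every $s$,

$$\Pr_\mu[s\text{ is good}\mid\sigma]\le\exp\Big(-\frac{(np\theta/4)^2}{5np}\Big)=e^{-I/80}.\tag{5}$$

**Step 2: the record carries little information.** Let $\Phi_\sigma(z)$ be the density of the posterior with respect to $\mu$. It is determined by $\sigma$ alone, whichever learner produced that record. Moreover,

$$\Pr[\sigma\mid z]=\Pr_\mu[\sigma]\,\Phi_\sigma(z).\tag{6}$$

We have $\mathbb E\ln\Phi_\sigma(z)=\mathbb E\sum_x\mathrm{KL}(\pi_x\|p)$. An unrevealed point contributes at most $2(\bar\pi_x-p)^2/p$. A revealed point contributes at most $3p\ln(1/p)+2p$ in conditional expectation. By (4), $pW=I$ and $p\ge k^{-3}$, the total is $O(\gamma kI\ln k)$.

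The negative part of $\ln\Phi_\sigma(z)$ has mean at most $\mathbb E[1/\Phi_\sigma(z)]\le1$. So Markov's inequality gives $\Phi_\sigma(z)\le k^{kI}$ with probability at least $0.99$. Define

$$G=\{\sigma\text{ is quiet and }\Phi_\sigma(z)\le k^{kI}\}.$$

Then $\Pr_\mu[G]\ge0.98$.

**Step 3: a short list behaves like $\mu$.** Draw the $M=2^B=k^{3kI}$ labelings $z^u$ independently from $\mu$. For every possible record $\sigma$ and labeling $s$, consider the two functions of $z$

$$\Phi_\sigma(z)\mathbb 1_G\qquad\text{and}\qquad\Phi_\sigma(z)\mathbb 1_G\,\mathbb 1[s\text{ is good for }z].$$

There are $\exp(k^{O(J)})$ such functions, all with values in $[0,k^{kI}]$. By Hoeffding's inequality, the list average of any one of them differs from its $\mu$-mean by more than $e^{-I/80}$ with probability at most $2\exp(-2k^{kI}e^{-I/40})$. Since $k=2^J$, with probability tending to one no such deviation occurs.

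Fix such a list. Multiply these comparisons by $\Pr_\mu[\sigma]$ and sum over the records of the learner. By (5) and (6), for uniform $u$,

$$\Pr[G]\ge0.98-e^{-I/80}\ge0.97,\qquad\Pr[G,\ s\text{ is good}]\le2e^{-I/80}.$$

By (6) again, $\Pr[G,\ \hat u=u]\le k^{kI}/M=k^{-2kI}$. Averaging over the seed and any randomness in the output rule proves (iii).

**Step 4: the other two properties.** Let $t=2kI$. Since $p\le k^{-2}$, we have $Mp^t\le1$. So $t$ given points are all positive for at least $2^t$ names with probability at most $1/(2^t)!$. There are at most $n^t=2^{O(tJ^2)}$ sets of $t$ points. Hence (i) holds with probability tending to one.

Since $np\ge Ik^2$, we have $Me^{-np/3}\to0$. By a Chernoff bound, we may therefore also assume that every $z^u$ has at most $2np$ ones.

For such a $z$, the tosses in (ii) cost $2^jW=T_0$. Their score $\sum_xs_x(z_x-p)$ has mean $\theta\sum_x|z_x-p|\ge np\theta$ and variance at most $3np$. Bernstein's inequality bounds the probability that $s$ is not good by

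$$\exp\Big(-\frac{(np\theta/2)^2}{7np}\Big)=e^{-I/28}.\qquad\square$$
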